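\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Differentially Private Consensus for All Stabilizable and Detectable Linear Agents: Optimal Rate and Bounds on the Control Effort}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies observer-based differentially private consensus for identical linear agents on a strongly connected network. Adjacent output trajectories may start to differ at any time, within an arbitrary prescribed envelope. It is proved that unbiased mean square and almost sure consensus can be combined with $\epsilon$-differential privacy, for every $\epsilon>0$, if and only if the agents are stabilizable and detectable. The protocol is periodic, uses known graph parameters, and lets the Laplace noise act identically on all agents. Its disagreement is deterministic and decays at the best rate available to any protocol, private or not. Controllable and observable agents agree in finite time. Next, the least steady-state control effort is studied for consensus protocols that also keep disturbances private and average them without bias. It is zero if the state matrix $A$ has spectral radius at most one. Otherwise, for a fixed summable envelope and $\epsilon\le1$, it has order $(\epsilon N)^{-2}\sum_i\|A^{D_i}\|^2$, where $N$ is the number of agents and $D_i$ is the eccentricity of Agent $i$. In this unstable case, uniformly bounded input variance is achievable exactly when the envelope is summable. The lower bounds cover nonlinear and adaptive protocols.
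\end{abstract}

\section{Introduction}
Agents that seek consensus must tell each other something about their measurements, and an eavesdropper can use these messages to reconstruct the measurements. Differential privacy \cite{DMNS} limits such inference by randomizing the messages. In a multi-agent system (MAS), the added noise normally enters the disagreement between the agents, so exact consensus is obtained by letting either the noise or the feedback gain vanish. Vanishing noise exposes late measurements, and a vanishing gain cannot hold exponentially unstable agents together.

This paper shows that neither is needed for general linear agents with output feedback. Privacy imposes no restriction on which agents can reach consensus, or on how fast their disagreement decays. Its cost appears in the control effort, which we bound from both sides.

\subsection{State of the Art}
For first-order agents, Huang et al.\ \cite{Huang} protected initial states with decaying Laplace noise. Nozari et al.\ \cite{Nozari} ruled out exact private averaging and found that a single initial perturbation is optimal in their class of algorithms. Decreasing gains permit growing noise \cite{WKZ}, also on digraphs with delays \cite{Delay}. Private dynamic averaging of reference signals was studied in \cite{YWang}. Persistent privacy noise leaves a steady-state error in the formation protocol of \cite{HH}, and a conflict between convergence and a finite budget arises in \cite{Ma}, where channel noise provides the privacy. For higher-order dynamics, Liu et al.\ \cite{Liu} treated private output consensus to a constant value. Private filters and tracking controllers were developed in \cite{LeNy,KC}.

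The closest work is that of Zong, Wang, Wang and Zhang \cite{Zong}, who formulated the problem considered here. Their main result \cite[Theorem 4]{Zong} gives consensus and output privacy on an undirected graph under four sufficient conditions: the observer is stable, one gain stabilizes all disagreement modes, the noise scales are summable, and a sensitivity series converges. The second condition limits the instability of the agents in terms of the graph. For a nonzero observer gain, the last two force $\sum_k\sqrt{h(k)}<\infty$, where $h$ is the envelope of the output differences. Moreover, their adjacency relation allows any onset time $k_0$, whereas their budget is established for $k_0=0$. Proposition \ref{prop:old} below shows that their full-order protocol cannot cover all onset times and reach consensus when $\rho(A)\ge1$. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
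\centering
\caption{Comparison with the closest result, for $\rho(A)\ge1$.}\label{tab}
\begin{tabular}{lll}
\hline
 & Zong et al.\ \cite{Zong} & This paper\\
\hline
Agents & joint conditions on gains and graph & stabilizable and detectable (also necessary)\\
Graph & connected, undirected & strongly connected, directed\\
Protocol & constant gains & periodic gains and a common reference\\
Onset time & $k_0=0$ & all $k_0$, with one budget\\
Envelope & needs $\sum_k\sqrt{h(k)}<\infty$ & arbitrary\\
Rate & limited by the decay of the noise & optimal among all protocols\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
The following results hold for identical agents on a fixed strongly connected graph.
\begin{itemize}
\item Stabilizability and detectability are necessary and sufficient for unbiased differentially private consensus, for every budget and envelope, uniformly in the onset time. The optimal convergence rate is attained at the same time (Theorem \ref{thm:main}). The protocol protects the outputs in the sense of \cite{Zong}, and also protects initial states and disturbances in closed loop.
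\item For such agents, consider consensus protocols that are private in closed loop and unbiased under disturbances. If $\rho(A)\le1$, finite total control energy suffices (Theorem \ref{thm:marg}). If $\rho(A)>1$, upper and lower bounds on the steady-state effort are given. For a fixed summable envelope and $\epsilon\le1$, they match up to a factor independent of $\epsilon$ and of the graph (Theorem \ref{thm:effort}).
\item In the same class, with $\rho(A)>1$, the input variance can be uniformly bounded if and only if the envelope is summable (Theorem \ref{thm:sum}).
\end{itemize}

Several tools are borrowed. Tracking a common reference model is standard in synchronization \cite{Wieland}, and periodic control is a classical way around the limitations of time-invariant controllers \cite{KPT}. The lower bounds use the product structure of communication protocols \cite{BJKS}, the likelihood-ratio method of \cite{CR}, random sign perturbations as in \cite{DJW}, and a packing idea as in \cite{HT}.

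\subsection{Outline and Notations}
Section \ref{s2} states the problem. Section \ref{s3} constructs the protocol and proves the main theorem. Section \ref{s4} treats the control effort. Sections \ref{s5} and \ref{s6} contain examples and conclusions.

Notations: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean (or spectral) norm, the $1$-norm and the Frobenius norm. The spectral radius is $\rho(\cdot)$, and $\phi^*$ is the conjugate transpose of $\phi$. For a positive sequence $h$, $\|h\|_1=\sum_kh(k)$ and $\|h\|_2^2=\sum_kh(k)^2$, possibly infinite. We write $\eta\sim\operatorname{Lap}(b)^n$ if $\eta$ has density $(2b)^{-n}e^{-\|\eta\|_1/b}$. Its covariance is then $2b^2I$.

\section{Preliminaries and Problem Formulation}\label{s2}
Let $N\ge2$ agents communicate over a strongly connected digraph. Let $\operatorname{dist}(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $D_i=\max_j\operatorname{dist}(i,j)$. The dynamics are
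\begin{equation}\label{sys}
x_i(k+1)=Ax_i(k)+Bu_i(k)+w_i(k+1),\qquad x_i(0)=w_i(0),\qquad y_i(k)=Cx_i(k),
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^r$ and $y_i\in\R^q$. The deterministic \emph{data} $w=(w_i(k))$ consist of the initial states and the disturbances. They are \emph{finite} if only finitely many entries are nonzero. They are \emph{undisturbed} if $w_i(k)=0$ for all $i$ and $k\ge1$, which is the model of \cite{Zong}. The average of the uncontrolled motions is
\[
\bar x(k)=\frac1N\sum_{i=1}^N\sum_{t=0}^kA^{k-t}w_i(t).
\]

\begin{definition}[Protocol]
A protocol uses independent random seeds $\zeta_0,\zeta_1,\dots,\zeta_N$, of which $\zeta_0$ is public. At time $k$, Agent $i$ computes its input $u_i(k)$, a state estimate $\hat x_i(k)$ and a message $\mu_i(k)$. These are Borel functions of $\zeta_0$, $\zeta_i$, $y_i(0),\dots,y_i(k)$ and the messages sent by its in-neighbors before time $k$. The functions may depend on $i$, $k$, the model and the graph. Seeds and messages lie in standard Borel spaces, and inputs have finite second moments. The \emph{transcript} $M$ consists of $\zeta_0$ and all messages, and $M_k$ is its part up to time $k$.
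\end{definition}

By induction on time, $u_j(k)$ can depend on $w_i(t)$ only if $k\ge t+\operatorname{dist}(i,j)$.

\begin{definition}[Consensus]
A protocol achieves mean square (almost sure) consensus if, for all finite data and all $i,j$, both $x_i(k)-x_j(k)$ and $x_i(k)-\hat x_i(k)$ tend to zero in mean square (almost surely). It is \emph{unbiased} if $\E x_i(k)-\bar x(k)\to0$ for all finite data and all $i$. Its \emph{rate} is the supremum over undisturbed data of
\[
\limsup_{k\to\infty}\max_{i,j}\big(\E\|x_i(k)-x_j(k)\|^2\big)^{1/(2k)}.
\]
\end{definition}

When $\rho(A)\ge1$, unbiasedness excludes the trivial solution in which each agent silently steers itself to the origin.

\begin{definition}[Adjacency \cite{Zong}]\label{def:adj}
Fix $m>0$ and a positive sequence $h$, the \emph{envelope}. Two families $(f_i(k))$ and $(f_i'(k))$ are adjacent if there are an agent $i_0$ and an onset time $k_0\ge0$ such that they differ only for $i=i_0$ and $k\ge k_0$, and
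\[
\|f_{i_0}(k)-f'_{i_0}(k)\|_1\le mh(k-k_0),\qquad k\ge k_0 .
\]
\end{definition}

\begin{definition}[$\epsilon$-differential privacy]
A protocol is \emph{$\epsilon$-private for the outputs} if $\Pp_y\{M\in O\}\le e^\epsilon\,\Pp_{y'}\{M\in O\}$ for all adjacent $y,y'$ and all Borel sets $O$. Under $\Pp_y$, the protocol is fed the prescribed sequences $y$. It is \emph{$\epsilon$-private in closed loop} if $\Pp_w\{M\in O\}\le e^\epsilon\,\Pp_{w'}\{M\in O\}$ for all adjacent $w,w'$ and all $O$, where the outputs are generated by \eqref{sys}.
\end{definition}

The first notion is that of \cite{Zong}. The second accounts for the effect of the inputs on later outputs. Our protocol will satisfy both.

On a connected undirected graph with neighbor sets $\mathcal N_i$, the full-order protocol of \cite{Zong} is
\begin{equation}\label{old}
\begin{aligned}
\hat x_i(k+1)&=A\hat x_i(k)+Bu_i(k)+L\big(y_i(k)-C\hat x_i(k)\big),\\
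\theta_i(k)&=\hat x_i(k)+\eta_i(k),\qquad u_i(k)=K\sum_{j\in\mathcal N_i}\big(\theta_j(k)-\hat x_i(k)\big).
\end{aligned}
\end{equation}
Here $\hat x_i(0)$ is fixed, the $\theta_i(k)$ are transmitted, and the $\eta_i(k)\sim\operatorname{Lap}(b_i(k))^n$ are independent. Since $\E\sum_iu_i(k)=0$, this protocol is unbiased whenever it achieves mean square consensus.

\begin{proposition}\label{prop:old}
Let $\rho(A)\ge1$. If \eqref{old} achieves mean square consensus for all undisturbed data, then it is not $\epsilon$-private for the outputs for any finite $\epsilon$.
\end{proposition}

\begin{proof}
We have $BK\ne0$ and $L\ne0$, since otherwise $x_i-x_j$ or $x_i-\hat x_i$ evolves by $A$. For neighbors $i,j$, the vector $x_i(k+1)-x_j(k+1)$ is the sum of $BK\eta_j(k)$ and a term independent of it. Its second moment is at least $2b_j(k)^2\|BK\|_F^2$, so $b_j(k)\to0$.

Choose a signed coordinate vector $\mathbf e$ such that $\beta=mh(0)L\mathbf e$ has a component $\beta_c>0$. Obtain $y'$ from any $y$ by adding $mh(0)\mathbf e$ to $y_j(k_0)$. Under $y$, the estimate $\hat x_j(k_0+1)$ is a function $f$ of $\theta(0),\dots,\theta(k_0)$. Under $y'$ it is $f+\beta$. The event $\{(\theta_j(k_0+1)-f)_c\ge\beta_c\}$ has probability $\frac12$ under $y'$ and $\frac12e^{-\beta_c/b_j(k_0+1)}$ under $y$. The ratio tends to infinity with $k_0$.
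\end{proof}

\begin{remark}
The proof of \cite[Theorem 3]{Zong} bounds a sum $\sum_{t=k_0}^{k-1}l^{k-t-1}h(t-k_0)$ by its value at $k_0=0$. This step fails in general for $k_0>0$. Also, for $L\neq0$, the conditions of \cite[Theorem 4]{Zong} imply $\sum_kb_i(k)<\infty$ and $\sum_kh(k)/b_i(k+1)<\infty$. By the Cauchy--Schwarz inequality, they require $\sum_k\sqrt{h(k)}<\infty$.
\end{remark}

\section{Differentially private consensus based on a finite-memory observer}\label{s3}
Call an eigenvalue $\lambda$ of $A$ \emph{fixed} if $[\lambda I-A,\ B]$ or $[\lambda I-A^\top,\ C^\top]$ has rank less than $n$. Let $\gamma$ be the largest modulus of a fixed eigenvalue, with $\gamma=0$ if there is none. Thus $\gamma<1$ exactly when $(A,B)$ is stabilizable and $(A,C)$ is detectable. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues that are not fixed. It is a real polynomial in $A$, and $\rho(A(I-\Pi))=\gamma$.

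\begin{lemma}\label{lem:gain}
There are matrices $L_s=\Pi L_s\in\R^{n\times q}$ and $K_s\in\R^{r\times n}$, $0\le s<n$, such that
\begin{equation}\label{gain}
\sum_{s=0}^{n-1}L_sCA^s=\Pi,\qquad\sum_{s=0}^{n-1}A^{n-1-s}BK_s=\Pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal U=\bigcap_{s<n}\ker CA^s\subset\mathbb C^n$. The subspace $\Pi\mathcal U\subset\mathcal U$ is $A$-invariant. If it were nonzero, it would contain an eigenvector in $\ker C$ whose eigenvalue is not fixed, which is impossible. Hence $\mathcal U\subset\ker\Pi$, and the first equation has a real solution. Multiplying that solution by $\Pi$ gives $L_s=\Pi L_s$. The same argument for $(A^\top,B^\top)$ solves the second equation.
\end{proof}

Divide time into blocks of length $\tau\ge2n$, indexed by $\ell\ge0$, and put
\[
F=A^\tau,\qquad\kappa_j=\lceil(D_j+2n-1)/\tau\rceil-1 .
\]
For each $\ell$, choose real \emph{weights} $c_\ell(t)$, equal to zero outside a finite range $0\le t\le S_\ell$, such that
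\begin{equation}\label{weights}
\sum_{t=0}^{S_\ell}c_\ell(t)F^{S_\ell-t}=F^{S_\ell}.
\end{equation}
The \emph{unit weights} $S_\ell=0$, $c_\ell(0)=1$ suffice everywhere except in Theorem \ref{thm:marg}.

At time $\ell\tau+n-1$, Agent $i$ forms the estimate and the message
\begin{equation}\label{obs}
\tilde x_i(\ell)=\sum_{s=0}^{n-1}L_sy_i(\ell\tau+s),\qquad\theta_i(\ell)=\tilde x_i(\ell)+\eta_i(\ell),
\end{equation}
where the $\eta_i(\ell)\sim\operatorname{Lap}(b(\ell))^n$ are independent. Messages are relayed along shortest paths. Every agent computes the same reference, starting from $z(0)=0$:
\begin{equation}\label{ref}
z(\ell+1)=F\big(z(\ell)+\Delta(\ell)\big),\qquad
\Delta(\ell)=\frac1N\sum_{j=1}^N\sum_{\ell'\ge0}c_{\ell'}(\ell-\ell'-\kappa_j)F^{\kappa_j}\Pi\big(\theta_j(\ell')-z(\ell')\big).
\end{equation}
The input is zero except in the last $n$ steps of each block, where
\begin{equation}\label{ctl}
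u_i\big((\ell+1)\tau-n+s\big)=K_s\big(z(\ell+1)-F\tilde x_i(\ell)\big),\qquad0\le s<n .
\end{equation}
The state estimate is reset to $\hat x_i(\ell\tau)=z(\ell)$ and follows $\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)$ inside the block.

These rules are causal. Indeed, $\Delta(\ell)$ involves $\theta_j(\ell')$ only for $\ell'\le\ell-\kappa_j$. Such a message reaches every agent by time $(\ell-\kappa_j)\tau+n-1+D_j\le(\ell+1)\tau-n$. The point of the construction is that no noise sample is used until all agents can use it together.

\subsection{Consensus}
Let $d_i(\ell)=x_i(\ell\tau)-z(\ell)$ and $\nu_i(\ell)=\tilde x_i(\ell)-z(\ell)$. Define
\[
W_i(\ell)=\sum_{t=1}^{\tau}A^{\tau-t}w_i(\ell\tau+t),\qquad
V_i(\ell)=\sum_{s=1}^{n-1}\sum_{t=1}^sL_sCA^{s-t}w_i(\ell\tau+t).
\]
The vectors $z(\ell)$, $\tilde x_i(\ell)$ and $V_i(\ell)$ lie in the range of $\Pi$, and the input vanishes in the first $n$ steps of each block. Hence \eqref{gain} gives
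\[
\tilde x_i(\ell)=\Pi x_i(\ell\tau)+V_i(\ell),\qquad
x_i((\ell+1)\tau)=Fx_i(\ell\tau)+z(\ell+1)-F\tilde x_i(\ell)+W_i(\ell).
\]
Equivalently,
\begin{equation}\label{err}
\nu_i(\ell)=\Pi d_i(\ell)+V_i(\ell),\qquad d_i(\ell+1)=F\big(d_i(\ell)-\nu_i(\ell)\big)+W_i(\ell),\qquad d_i(0)=w_i(0).
\end{equation}
Since $\Pi(d_i(\ell)-\nu_i(\ell))=-V_i(\ell)$, it follows that
\begin{equation}\label{nu}
\nu_i(0)=\Pi w_i(0)+V_i(0),\qquad\nu_i(\ell+1)=\Pi W_i(\ell)-FV_i(\ell)+V_i(\ell+1).
\end{equation}
In particular, $d_i$ and $\nu_i$ are deterministic and depend only on $w_i$. We also record that
\begin{equation}\label{unu}
u_i\big((\ell+1)\tau-n+s\big)=K_sF\big(\Delta(\ell)-\nu_i(\ell)\big),\qquad
\Pi\big(\theta_j(\ell)-z(\ell)\big)=\nu_j(\ell)+\Pi\eta_j(\ell).
\end{equation}

\begin{theorem}\label{thm:cons}
Let $\gamma<1$. For any scales $b(\ell)>0$ and any weights satisfying \eqref{weights}, the protocol \eqref{obs}--\eqref{ctl} is unbiased and achieves mean square and almost sure consensus. The differences $x_i-x_j$ do not depend on the noise. For undisturbed data,
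\begin{equation}\label{exact}
x_i(k)-x_j(k)=A^k(I-\Pi)\big(x_i(0)-x_j(0)\big),\qquad k\ge\tau .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{unu}, $u_i-u_j$ is deterministic, and hence so is $x_i-x_j$. Suppose that the data vanish after time $\ell_0\tau$. Then \eqref{err} gives $\nu_i(\ell)=0$ and $d_i(\ell)=F^{\ell-\ell_0}(I-\Pi)d_i(\ell_0)$ for $\ell>\ell_0$. For $k\ge(\ell_0+1)\tau$, all agents therefore have the same input and the same estimate $\hat x_i(k)$, and
\[
x_i(k)-\hat x_i(k)=A^{k-\ell_0\tau}(I-\Pi)d_i(\ell_0).
\]
The right side is deterministic and tends to zero. This proves both kinds of consensus. Taking $\ell_0=0$ gives \eqref{exact}.

It remains to prove unbiasedness. Only finitely many $\nu_j(\ell')$ are nonzero. For all large $\ell$, equations \eqref{ref}, \eqref{unu} and \eqref{weights} thus give $\E\Delta(\ell)=0$ and
\[
\E z(\ell)=\frac1N\sum_j\sum_{\ell'\le\ell_0}\sum_tc_{\ell'}(t)F^{\ell-\ell'-t}\nu_j(\ell')
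=\frac1N\sum_j\sum_{\ell'\le\ell_0}F^{\ell-\ell'}\nu_j(\ell').
\]
Iterating \eqref{err} shows that the last expression equals $\bar x(\ell\tau)-\frac1N\sum_jd_j(\ell)$. Hence
\[
\E x_i(\ell\tau)-\bar x(\ell\tau)=d_i(\ell)-\frac1N\sum_jd_j(\ell)\to0 .
\]
Since $\E u_i(k)=0$ for large $k$, the bias at time $\ell\tau+s$, $0\le s<\tau$, is $A^s$ times this vector. It also tends to zero.
\end{proof}

\subsection{Differential privacy}
Consider the linear maps $y_i\mapsto(\tilde x_i(\ell))_\ell$ in \eqref{obs} and $w_i\mapsto(\nu_i(\ell))_\ell$ in \eqref{nu}. Each term of an input sequence enters at most two terms of its image, through matrices from a finite set. Both maps therefore have norm at most some $\Gamma\in(0,\infty)$ when sequences are measured by the sum of the $1$-norms of their terms. The constant $\Gamma$ depends only on $A,B,C$ and $\tau$.

\begin{theorem}\label{thm:priv}
Let $\epsilon>0$, $m>0$ and the envelope $h$ be arbitrary. The protocol \eqref{obs}--\eqref{ctl} is $\epsilon$-private, both for the outputs and in closed loop, if
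\begin{equation}\label{bgen}
b(\ell)=\frac{\Gamma m}{\epsilon}(\ell+1)(\ell+2)\sum_{k<(\ell+1)\tau}h(k).
\end{equation}
If $h$ is summable, the same holds with the constant scale
\begin{equation}\label{bconst}
b(\ell)=\Gamma m\|h\|_1/\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
For prescribed outputs, put $f_i(\ell)=\tilde x_i(\ell)$. In closed loop, put $f_i(\ell)=\nu_i(\ell)$. In both cases $f$ is deterministic, and the transcript is a fixed Borel function of the family $(f_i(\ell)+\eta_i(\ell))_{i,\ell}$. In the first case this family is $\theta$ itself. In the second it is $(\theta_i(\ell)-z(\ell))_{i,\ell}$, which determines $z$ by \eqref{ref}, and hence $\theta$.

For an adjacent pair, $f$ and $f'$ differ only at Agent $i_0$. On any finite set of indices, the logarithm of the ratio of the two Laplace densities is at most
\[
\mathcal L=\sum_\ell\|f_{i_0}(\ell)-f'_{i_0}(\ell)\|_1/b(\ell).
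\]
The numerators sum to at most $\Gamma m\|h\|_1$, so \eqref{bconst} gives $\mathcal L\le\epsilon$. In general, $f_{i_0}(\ell)$ involves only times $k<(\ell+1)\tau$. The $\ell$th numerator is thus at most $\Gamma m\sum_{k<(\ell+1)\tau}h(k)$, and \eqref{bgen} gives $\mathcal L\le\epsilon\sum_\ell\frac1{(\ell+1)(\ell+2)}=\epsilon$. Neither bound depends on $k_0$. The privacy inequality follows for cylinder sets, and then for all Borel sets by the monotone class theorem.
\end{proof}

\subsection{Differentially private consensus}
\begin{theorem}\label{thm:main}
For the MAS \eqref{sys} on any strongly connected digraph with $N\ge2$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ is stabilizable and $(A,C)$ is detectable.
\item[(ii)] For every $\epsilon>0$, $m>0$ and envelope $h$, some unbiased protocol achieves mean square and almost sure consensus and is $\epsilon$-private both for the outputs and in closed loop.
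\item[(iii)] Some protocol, private or not, achieves mean square consensus.
\end{enumerate}
Under (i), the protocol \eqref{obs}--\eqref{ctl} with $\tau=2n$ and the scales of Theorem \ref{thm:priv} has the properties in (ii). Its rate is $\gamma$, and no protocol has a smaller rate. If $\gamma=0$, in particular for controllable and observable agents, then undisturbed agents agree exactly at all times $k\ge2n$.
\end{theorem}

\begin{proof}
Theorems \ref{thm:cons} and \ref{thm:priv} show that (i) implies (ii), and (ii) clearly implies (iii). By \eqref{exact}, the rate is at most $\gamma$. If $\gamma=0$, then $A^k(I-\Pi)=0$ for $k\ge n$.

For the remaining claims, let $\gamma>0$ and take any protocol. It suffices to find undisturbed data with
\begin{equation}\label{slow}
\limsup_{k\to\infty}\gamma^{-2k}\,\E\|x_1(k)-x_2(k)\|^2>0 .
\end{equation}
Let $\lambda$ be a fixed eigenvalue of modulus $\gamma$. Suppose first that $\phi^*A=\lambda\phi^*$ and $\phi^*B=0$ for some $\phi\ne0$. Then $\phi^*(x_1(k)-x_2(k))=\lambda^k\phi^*(x_1(0)-x_2(0))$, which gives \eqref{slow}.

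Otherwise $Av=\lambda v$ and $Cv=0$ for some $v\ne0$. Run the protocol three times with the same seeds, with $x_1(0)=0$, $\operatorname{Re}v$ and $\operatorname{Im}v$, and with all other initial states zero. The outputs, messages and inputs coincide in the three runs. The corresponding values $\delta_0,\delta_1,\delta_2$ of $x_1(k)-x_2(k)$ therefore satisfy $(\delta_1-\delta_0)+\mathrm i(\delta_2-\delta_0)=\lambda^kv$. Hence one of the runs satisfies \eqref{slow}.
\end{proof}

If only the initial states have to be averaged, as in \cite{Zong}, one noisy message per agent is enough. This is the counterpart of the one-shot perturbation in \cite{Nozari}.

\begin{corollary}\label{cor:one}
Let $\gamma<1$. Use unit weights, transmit only the $\theta_i(0)$, keep only $\ell'=0$ in \eqref{ref}, and set $b(0)=\Gamma m\sum_{k<n}h(k)/\epsilon$. For every envelope, both kinds of consensus, both kinds of $\epsilon$-privacy and \eqref{exact} remain valid. For undisturbed data and $k\ge(1+\max_j\kappa_j)\tau$,
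\[
u_i(k)=0,\qquad x_i(k)=A^k\big[\Pi(\bar x(0)+\bar\eta)+(I-\Pi)x_i(0)\big],
\]
where $\bar\eta=\frac1N\sum_j\eta_j(0)$ has mean zero and $\E\|\bar\eta\|^2=2nb(0)^2/N$.
\end{corollary}

\begin{proof}
Equations \eqref{err}--\eqref{unu} and the consensus argument use only that $\Delta(\ell)$ is common to all agents and lies in the range of $\Pi$. In the privacy proof only $\ell=0$ remains, and it involves only times $k<n$. For undisturbed data and $\ell>\max_j\kappa_j$, we have $\Delta(\ell)=\nu_i(\ell)=0$, $z(\ell)=F^\ell\Pi(\bar x(0)+\bar\eta)$ and $d_i(\ell)=F^\ell(I-\Pi)x_i(0)$.
\end{proof}

On the graphs considered in \cite{Zong}, relaying can be replaced by the known finite-time averaging iteration; see \cite{HJOV}.

\begin{corollary}\label{cor:local}
On a connected undirected graph, statement (ii) of Theorem \ref{thm:main} and the rate $\gamma$ are achievable under (i) with each agent sending at most one vector in $\R^n$ per step. The only global information used is the Laplacian spectrum.
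\end{corollary}

\begin{proof}
Let $\lambda^{(1)},\dots,\lambda^{(p)}$ be the distinct nonzero eigenvalues of the Laplacian $L_G$. Then $\prod_{t=1}^p(I-L_G/\lambda^{(t)})=\frac1N\mathbf 1\mathbf 1^\top$. Thus $p$ exchanges between neighbors compute $\bar\theta(\ell)=\frac1N\sum_j\theta_j(\ell)$, and $D_j\le p$. Take $\tau=2n-1+p$ and unit weights. Then $\kappa_j=0$, and \eqref{ref} becomes $z(\ell+1)=F\Pi\bar\theta(\ell)$. This vector is available at time $(\ell+1)\tau-n$. All messages are functions of $\theta$, so Theorems \ref{thm:cons} and \ref{thm:priv} apply.
\end{proof}

\section{Control effort of differentially private consensus}\label{s4}
Assume $\gamma<1$ throughout this section. Call a protocol \emph{admissible} if it achieves mean square consensus, is unbiased, and is $\epsilon$-private in closed loop. Unbiasedness refers to all finite data, so an admissible protocol must average a disturbance whenever it occurs. The protocol of Corollary \ref{cor:one} is not designed to do this.

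Write $\E_w$ for expectation under the data $w$. The \emph{steady-state effort} is
\[
J=\limsup_{k\to\infty}\max_i\E_0\|u_i(k)\|^2,
\]
and $J^\star$ is its infimum over admissible protocols. Without noise, the protocol of Section \ref{s3} has $J=0$. Hence $J^\star$ is a cost of privacy alone.

\subsection{Agents without exponentially unstable modes}
The next result rests on the phenomenon of null controllability with vanishing energy \cite{Ichikawa}. We prove the form that we need.

\begin{theorem}\label{thm:marg}
Let $\gamma<1$ and $\rho(A)\le1$. For all $\epsilon$, $m$ and $h$, the weights in the protocol of Theorem \ref{thm:main} can be chosen so that $\sum_k\E_w\|u_i(k)\|^2<\infty$ for all $i$ and all finite data. In particular, $J^\star=0$.
\end{theorem}

\begin{proof}
We first show that \eqref{weights} has solutions with $\sum_tc(t)^2$ arbitrarily small. Let $\chi(\xi)=\det(I-\xi F)$ and $0<\alpha<1$. For $|\xi|=1$ and $|\lambda|\le1$,
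\[
|1-\lambda\xi|\le|1-\alpha\lambda\xi|+1-\alpha\le2|1-\alpha\lambda\xi| .
\]
Thus $\chi(\xi)/\chi(\alpha\xi)$ is bounded by $2^n$ on the unit circle. As $\alpha\to1$, it tends to $1$ almost everywhere, and hence in $L^2$. For fixed $\alpha$, the Taylor polynomials $g$ of $1/\chi(\alpha\xi)$ converge uniformly on the circle. By Parseval's identity, we can therefore find a real polynomial $f=\chi g=1+\sum_{t\ge1}f_t\xi^t$ with $\sum_{t\ge1}f_t^2$ as small as desired. For $S=n+\deg g$, the polynomial $\xi^Sf(1/\xi)$ is a multiple of $\det(\xi I-F)$. By the Cayley--Hamilton theorem, $c(0)=0$ and $c(t)=-f_t$, $1\le t\le S$, satisfy \eqref{weights}.

Choose the weights so that $b(\ell)^2\sum_tc_\ell(t)^2\le2^{-\ell}$. By \eqref{ref}, \eqref{unu} and independence,
\[
\sum_\ell\E\|\Delta(\ell)-\E\Delta(\ell)\|^2=\frac2{N^2}\sum_j\|F^{\kappa_j}\Pi\|_F^2\sum_{\ell'}b(\ell')^2\sum_tc_{\ell'}(t)^2<\infty .
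\]
For finite data, $\E\Delta(\ell)$ and $\nu_i(\ell)$ vanish for large $\ell$. The claim follows from \eqref{unu}.
\end{proof}

\subsection{Exponentially unstable agents}
The following lemma is a version of the product property of communication protocols \cite{BJKS}.

\begin{lemma}\label{lem:prod}
Consider a protocol that is $\epsilon$-private in closed loop, and fix a horizon $H$.
\begin{enumerate}
\item[(a)] The conditional law of $\zeta_j$ given $M_H$ has a version that depends on the data only through $w_j$.
\item[(b)] Let $w$ and $w'$ be adjacent to $0$ and supported on two different agents. Let $\Lambda$ and $\Lambda'$ be the densities of the laws of $M_H$ under $w$ and $w'$ with respect to its law under $0$. Then $\E_0[(\Lambda-1)(\Lambda'-1)]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{sys}, $\mu_i(k)$ and $u_i(k)$ are Borel functions of $(w_i,\zeta_i,M_{k-1})$, where $M_{-1}=\zeta_0$. We claim that, given $M_k$, the private seeds are independent and the law of $\zeta_i$ depends on the data only through $w_i$. This is true for $k=-1$. Suppose that it holds for $k-1$. Given $M_{k-1}$, the pairs $(\mu_i(k),\zeta_i)$ are then independent, and the law of the $i$th pair depends only on $w_i$ and $M_{k-1}$. As the spaces are standard Borel, this law can be disintegrated as
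\[
\Phi_{i,k}^{w_i}(d\mu\mid M_{k-1})\,\pi_{i,k}^{w_i}(d\zeta\mid M_{k-1},\mu).
\]
This proves the claim for $k$, and hence (a). It also shows that the law of $M_H$ is generated from that of $\zeta_0$ by the product kernels $\prod_i\Phi_{i,k}^{w_i}$, $0\le k\le H$.

For (b), consider the four data $0$, $w$, $w'$ and $w+w'$. Each kernel $\Phi_{i,k}$ occurs in at most two versions. Take jointly measurable densities of these versions with respect to their average, and group the factors by agent. With respect to one common measure, the four laws of $M_H$ then have densities
\[
f_0ff',\qquad f_0\tilde ff',\qquad f_0f\tilde f',\qquad f_0\tilde f\tilde f' .
\]
On the set $O=\{f_0ff'>0\}$ we have $\Lambda=\tilde f/f$ and $\Lambda'=\tilde f'/f'$. Hence $\E_0[\Lambda\Lambda']=\Pp_{w+w'}\{M_H\in O\}$. This probability is $1$, because privacy applied twice gives $\Pp_{w+w'}\{M_H\notin O\}\le e^{2\epsilon}\Pp_0\{M_H\notin O\}=0$. Since $\E_0\Lambda=\E_0\Lambda'=1$, (b) follows.
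\end{proof}

\begin{theorem}\label{thm:effort}
Let $\gamma<1$ and $\rho(A)>1$, and put $\Theta=N^{-2}\sum_{i=1}^N\|A^{D_i}\|^2$. There are constants $C_1,C_2>0$, depending only on $(A,B,C)$, such that for every strongly connected digraph and all $\epsilon$, $m$ and $h$,
\begin{equation}\label{bounds}
C_1\frac{m^2\|h\|_2^2}{(e^\epsilon-1)^2}\,\Theta\ \le\ J^\star\ \le\ C_2\frac{m^2\|h\|_1^2}{\epsilon^2}\,\Theta .
\end{equation}
For summable $h$, the protocol of Theorem \ref{thm:main} with unit weights and the scale \eqref{bconst} meets the upper bound. If also $\epsilon\le1$, then $J^\star$ has order $m^2\Theta/\epsilon^2$, with constants depending only on $(A,B,C)$ and $h$.
\end{theorem}

\begin{proof}
We first prove the upper bound, for which $h$ may be assumed summable. By \eqref{unu}, each input of the stated protocol is either zero or differs from its mean by
\[
\frac1N\sum_{j:\,\kappa_j\le\ell}K_sF^{\kappa_j+1}\Pi\eta_j(\ell-\kappa_j).
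\]
Since $D_j\le(\kappa_j+1)\tau\le D_j+4n$, we have $\|F^{\kappa_j+1}\|\le\|A^{D_j}\|\max_{0\le t\le4n}\|A^t\|$. Independence and \eqref{bconst} give
\begin{equation}\label{var}
\E_w\|u_i(k)-\E_wu_i(k)\|^2\le C_2m^2\|h\|_1^2\,\Theta/\epsilon^2\qquad\text{for all }w,\ i,\ k .
\end{equation}
The means vanish when $w=0$, so the upper bound follows.

For the lower bound, take an admissible protocol with $J<\infty$. Let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one. Let $R$ be the inverse of $A$ on the range of $\Pi_+$, extended by zero on its kernel. Then $RA=AR=\Pi_+$ and $C_0=\sum_{t\ge1}\|R^t\|<\infty$. For each $i$, choose a coordinate vector $\mathbf e_i$ that maximizes the norm of $g_i=\Pi_+A^{D_i}\mathbf e_i$. Then $\|g_i\|^2\ge\|\Pi_+A^{D_i}\|^2/n$. Moreover, $\|\Pi_+A^t\|\ge\rho(A)^t$, while $\|(I-\Pi_+)A^t\|$ grows at most polynomially. Hence, for some $C_3>0$ depending only on $A$,
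\begin{equation}\label{G}
G:=\sum_i\|g_i\|^2\ge C_3N^2\Theta .
\end{equation}

\emph{Step 1: test data.} Fix integers $S\ge1$, $k_1\ge\max_iD_i$ and $H>k_1+S$. For an agent $i$ and $\sigma\in\{-1,1\}^S$, let $w^{i,\sigma}$ be the data whose only nonzero entries are
\[
w_i(k_1-D_i+t)=\sigma_t\,mh(t)\,\mathbf e_i,\qquad0\le t<S .
\]
These data are adjacent to $0$. The density $\Lambda_{i,\sigma}$ of the resulting law of $M_H$ with respect to its law under $0$ therefore satisfies $|\Lambda_{i,\sigma}-1|\le\bar\epsilon:=e^\epsilon-1$. Define
\[
Z_{i,s}=2^{-S}\sum_\sigma\sigma_s(\Lambda_{i,\sigma}-1),\qquad0\le s<S .
\]
Bessel's inequality on $\{-1,1\}^S$ and Lemma \ref{lem:prod}(b) give
\begin{equation}\label{Z}
\sum_sZ_{i,s}^2\le\bar\epsilon^{\,2}\quad\text{a.s.},\qquad\E_0[Z_{i,s}Z_{j,s}]=0\quad(i\ne j).
\end{equation}

\emph{Step 2: response of a farthest agent.} Define
\[
Y_{j,s}=\sum_{k=k_1+s}^{H-1}R^{k+1-k_1-s}Bu_j(k).
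\]
If $w_j=0$, then $Y_{j,s}$ is a fixed function of $(\zeta_j,M_H)$, and \eqref{sys} gives
\begin{equation}\label{Y}
Y_{j,s}=R^{H-k_1-s}x_j(H)-\Pi_+x_j(k_1+s).
\end{equation}
Choose $j=j(i)$ with $\operatorname{dist}(i,j)=D_i$, so that $j\neq i$. By Lemma \ref{lem:prod}(a), $\E_0[Y_{j,s}\Lambda_{i,\sigma}]=\E_{w^{i,\sigma}}Y_{j,s}$. Since $\sum_\sigma\sigma_s=0$,
\[
\E_0[Y_{j,s}Z_{i,s}]=2^{-S}\sum_\sigma\sigma_s\,\E_{w^{i,\sigma}}Y_{j,s}.
\]
Insert \eqref{Y} on the right. The state $x_j(k_1+s)$ depends on $w_i(k)$ only for $k\le k_1+s-1-D_i$. It does not depend on $\sigma_s$, so it contributes zero. By unbiasedness, $\E_{w^{i,\sigma}}x_j(H)$ differs from
\[
\bar x(H)=\frac mN\sum_{t<S}\sigma_th(t)A^{H-k_1+D_i-t}\mathbf e_i
\]
by a vector that tends to zero as $H\to\infty$. Only the term $t=s$ survives the signed average over $\sigma$. Therefore
\begin{equation}\label{resp}
\lim_{H\to\infty}\E_0[Y_{j(i),s}Z_{i,s}]=\frac{mh(s)}N\,g_i .
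\end{equation}

\emph{Step 3: all agents share this response.} For $w=0$,
\[
B\big(u_j(k)-u_1(k)\big)=\big(x_j(k+1)-x_1(k+1)\big)-A\big(x_j(k)-x_1(k)\big),
\]
which tends to zero in mean square by consensus. Since $C_0<\infty$, there are numbers $\delta(k_1)$, tending to zero as $k_1\to\infty$, such that $\E_0\|Y_{j,s}-Y_{1,s}\|^2\le\delta(k_1)^2$ for all $j$, $s$ and $H$. Put $\omega=\sum_{s<S}h(s)^2$ and
\[
X=\sum_{s<S}h(s)\,\E_0\Big[Y_{1,s}^\top\sum_ig_iZ_{i,s}\Big].
\]
In the $i$th term, replace $Y_{1,s}$ by $Y_{j(i),s}$. Then \eqref{Z} and \eqref{resp} give
\begin{equation}\label{Xlow}
\liminf_{H\to\infty}X\ge\frac mN\,\omega G-\bar\epsilon\,\delta(k_1)\sum_{s<S}h(s)\sum_i\|g_i\| .
\end{equation}

\emph{Step 4: comparison with the effort.} Let $J(k_1)=\sup_{k\ge k_1}\max_i\E_0\|u_i(k)\|^2$. Minkowski's inequality gives $\E_0\|Y_{1,s}\|^2\le C_0^2\|B\|^2J(k_1)$. By \eqref{Z}, $\sum_s\E_0\|\sum_ig_iZ_{i,s}\|^2\le\bar\epsilon^{\,2}G$. The Cauchy--Schwarz inequality now yields
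\[
X\le C_0\|B\|\,\bar\epsilon\,\sqrt{J(k_1)\,\omega G}.
\]
Combine this with \eqref{Xlow} and let $k_1\to\infty$. Note that $B\ne0$ by stabilizability. We obtain
\[
J\ge\frac{m^2\omega G}{C_0^2\|B\|^2\bar\epsilon^{\,2}N^2}.
\]
Letting $S\to\infty$ and using \eqref{G} proves the lower bound. The last assertion follows from $e^\epsilon-1\le2\epsilon$ for $\epsilon\le1$.
\end{proof}

\begin{remark}
The proof explains the form of $\Theta$. A disturbance at Agent $i$ grows by $A^{D_i}$ before the farthest agent can respond. Privacy forces that agent to make comparable random moves when there is no disturbance, and consensus forces all the others to copy them. The contributions of different source agents are orthogonal, so their squares add.
\end{remark}

\subsection{Envelopes that allow bounded input variance}
\begin{theorem}\label{thm:sum}
Let $\gamma<1$, $\rho(A)>1$, $\epsilon>0$ and $m>0$. There is an admissible protocol with
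\[
U:=\sup_{w\ \mathrm{finite}}\ \sup_{i,k}\ \E_w\|u_i(k)-\E_wu_i(k)\|^2<\infty
\]
if and only if $\sum_kh(k)<\infty$.
\end{theorem}

\begin{proof}
Sufficiency is \eqref{var}. Suppose that $\sum_kh(k)=\infty$ and that an admissible protocol has $U<\infty$. We show that Agent 2 then learns more about the data of Agent 1 than privacy permits.

Choose $\lambda$, $\phi$ and a coordinate vector $\mathbf e$ with $|\lambda|>1$, $\phi^*A=\lambda\phi^*$ and $\phi^*\mathbf e=1$. Put $U'=U\|\phi^*B\|^2/(|\lambda|-1)^2$. Choose positive integers $Q$ and then $p$ with
\[
\tfrac12\ln Q-\ln2>\epsilon,\qquad Q/(|\lambda|^p-1)\le\tfrac18 .
\]
For some $p_0\in\{0,\dots,p-1\}$, the series $\sum_th(p_0+tp)$ diverges. Fix $P\ge1$ so large that $\delta=\frac mQ\sum_{t<P}h(p_0+tp)$ satisfies $\delta^2\ge32N^2U'$.

Let $\sigma$ be uniform on $\{0,\dots,Q-1\}^S$ and independent of the seeds. Put $t_s=p_0+(P-1+s)p$. Let $w^\sigma$ be the data with $w_1(t_s)=\delta\sigma_s\mathbf e$ for $0\le s<S$, and all other entries zero. These data are a sum of increments indexed by $l=0,\dots,P+S-2$. The $l$th increment equals $\frac{\sigma_s}Qmh(t_s-lp)\mathbf e$ at those times $t_s$ for which $s\le l\le s+P-1$, and is zero elsewhere. It satisfies Definition \ref{def:adj} with onset time $lp$. Hence the law of $M_H$ under $w^\sigma$ is at most $e^{\epsilon(P+S)}$ times its law under $0$. Mutual information is at most the mean relative entropy to any fixed law. With Lemma \ref{lem:prod}(a), this gives, for every $H$,
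\begin{equation}\label{info}
I(\sigma;M_H,\zeta_2)=I(\sigma;M_H)\le\epsilon(P+S).
\end{equation}

For $H>t_{S-1}$, consider the following functions of $(M_H,\zeta_2)$:
\[
Y_s=\sum_{k=t_s}^{H-1}\lambda^{t_s-k-1}\phi^*Bu_2(k)=\lambda^{t_s-H}\phi^*x_2(H)-\phi^*x_2(t_s).
\]
Given $\sigma$, the variance of $Y_s$ is at most $U'$, and the mean of $x_2(t_s)$ depends only on $\sigma_0,\dots,\sigma_{s-1}$. Since $\sigma$ takes finitely many values, unbiasedness allows us to choose $H$ so that, for all $\sigma$ and $s$, the mean of $\lambda^{t_s-H}\phi^*x_2(H)$ is within $\delta/(8N)$ of
\[
\lambda^{t_s-H}\phi^*\bar x(H)=\frac\delta N\sum_{t<S}\lambda^{(s-t)p}\sigma_t .
\]
The terms with $t>s$ have total modulus at most $\delta/(8N)$. Thus $\E[Y_s\mid\sigma]$ is within $\delta/(4N)$ of $\delta\sigma_s/N$ plus a known function of $\sigma_0,\dots,\sigma_{s-1}$.

Given these earlier symbols, rounding recovers $\sigma_s$ from $Y_s$ whenever $|Y_s-\E[Y_s\mid\sigma]|<\delta/(4N)$. By Chebyshev's inequality, the error probability is at most $16N^2U'/\delta^2\le\frac12$. By Fano's inequality, the entropy of $\sigma_s$ given $(\sigma_0,\dots,\sigma_{s-1},M_H,\zeta_2)$ is at most $\ln2+\frac12\ln Q$. The chain rule gives
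\[
I(\sigma;M_H,\zeta_2)\ge S\big(\tfrac12\ln Q-\ln2\big).
\]
Since $P$ does not depend on $S$, this contradicts \eqref{info} for large $S$.
\end{proof}

\section{Examples}\label{s5}
Example 1 (Unstable scalar agents): Let $A=2$ and $B=C=1$. On the path with three nodes, the nonzero Laplacian eigenvalues are $1$ and $3$. The conditions of \cite{Zong} require both $|2-K|<1$ and $|2-3K|<1$, which is impossible. Theorem \ref{thm:main} applies on every strongly connected graph and for every budget, and undisturbed agents agree exactly from time $2$. For a fixed summable envelope and $\epsilon\le1$, the least effort has order $m^2/(\epsilon^2N)$ on the complete graph and $2^Nm^2/(\epsilon^2N)$ on the undirected ring.

Example 2 (Detectable agents): The first simulation in \cite{Zong} uses $A=\operatorname{diag}(1.2,0.5)$, $B=I$ and $C=[1\ \ 0]$. Its noise decay factors lie in $[0.9,0.95]$, so its rate is at least $0.9$. Here the only fixed eigenvalue is $0.5$, and $\Pi=\operatorname{diag}(1,0)$. Equations \eqref{gain} hold with $L_0=[1\ \ 0]^\top$, $L_1=0$, $K_0=0$ and $K_1=\Pi$. By \eqref{exact}, the first components of undisturbed agents agree exactly from time $4$. The rate is the optimal value $0.5$ for every budget and envelope.

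\section{Concluding remarks}\label{s6}
For identical linear agents on a strongly connected graph, differentially private consensus is possible exactly when consensus is possible, and at the same rate. If disturbances must also be hidden and averaged without bias, exponentially unstable agents pay a persistent control effort, whose dependence on the network is given by the eccentricities.

The results have limits. The protocols need a common clock and either the graph parameters $N,D_1,\dots,D_N$ or the Laplacian spectrum. When messages are sent indefinitely, their noise accumulates in the common trajectory, and no uniform bound on the variance of $x_i(k)-\bar x(k)$ is claimed. Finally, \eqref{bounds} does not determine the exact dependence of $J^\star$ on the envelope, or on $\epsilon$ when $\epsilon$ is large.

\end{document}
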